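# One Basis for Every Rank: An Outlier Robust SVD with Optimal Excess Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD solves low-rank approximation for all ranks with a single ordered basis. We ask how much of this survives when an adversary replaces $k$ columns of an arbitrary matrix $D$. Let $\beta_r$ be the sum of the $k$ largest rank-$r$ leverage scores of $D$.

We give a randomized polynomial time algorithm that is told only $k$ and a numerical precision, and returns one orthonormal basis. For each $r$ with $\beta_r$ below an absolute constant, its first $r$ vectors reconstruct $D$ with squared error $\|D-D_r\|_F^2+O(\beta_r)\,\sigma_{r+1}(D)^2$, with probability $0.99$. The outliers thus cost a small fraction of a single discarded eigenvalue, and the approximation ratio is $1+O(\beta_r)$ in every Schatten norm from Frobenius to spectral. No spectral gap, condition number bound or noise model is needed. Near every matrix with a gap, this error is optimal up to a constant, even among algorithms that know $r$ and have unlimited time.

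## 1 Introduction

The singular value decomposition (SVD) provides an ordered basis whose first $r$ vectors are optimal for every $r$. It is computed without knowing which $r$ will be of interest. Methods that withstand outliers usually give up both features.

Consider the model of Cherapanamjeri, Jain and Netrapalli [CJN17]. The clean matrix $D\in\mathbb R^{d\times n}$ is arbitrary, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We observe a matrix $M$ in which $k=\alpha n$ columns have been replaced. Write $D_r$ for the rank-$r$ truncation of $D$, and $N=D-D_r$. If $D_r$ is $\mu$-incoherent and $\alpha\mu^2r\le 1/128$, their algorithm TORP-N finds a projector $Q$ of rank at most $r$ with $\|(I-Q)D_r\|_F\le 60\sqrt r\,\|N\|_F+\epsilon$.

Nothing in this model singles out a rank. The same $D$ may satisfy the hypothesis for many $r$, with a different $\mu$ each time. TORP-N must be told $r$ and $\mu$. It visits the ranks in turn, but starts afresh at each and keeps only one subspace. This suggests our question:

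> *Can one ordered basis, computed from $M$, stand in for the SVD of $D$ at every rank, and how much must it lose?*

We measure the loss of a rank-$r$ orthogonal projector $Q$ by its **excess error**
$$\mathcal E_r(Q)=\|(I-Q)D\|_F^2-\|D-D_r\|_F^2 .$$
This counts all clean columns, including those that were never observed.

*Technical Challenges*: There are three obstacles.

- *Ties.* When $\sigma_r\approx\sigma_{r+1}$, the leading singular vectors of a reweighted matrix may be concentrated on clean columns. Thresholding them then removes the wrong points. We smooth the leverage scores, let weights recover, and break ties at random.
- *Each rank has its own suspects.* The correct threshold varies with $r$, and discarding the union of all suspects could cost a logarithmic factor. We keep separate weightings and compare them through their exterior powers.
- *Errors have different scales.* The error that is unavoidable at rank 1 can far exceed what is allowed at rank 10, so left subspaces cannot simply be extended one after another. Errors in the right subspaces are scale-free. We nest those, and multiply by a cleaned copy of $M$ at the end.

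*Contributions*: Let $\beta_r\le\alpha\mu^2r$ be the sum of the $k$ largest rank-$r$ leverage scores of $D$.

1. *Upper bound*: One basis, computed without $r$ or $\mu$, has excess error $O(\beta_r\sigma_{r+1}^2)$ at each rank with small $\beta_r$. It comes with estimates of the singular values to relative error $O(\beta_r)$.
2. *Lower bound*: Excess error $\Omega(\beta_r\sigma_{r+1}^2)$ is unavoidable near every matrix with $\sigma_r\ge2\sigma_{r+1}$ and $d\ge 2r$. So nesting the subspaces and not knowing the parameters cost only a constant factor.

To our knowledge, a polynomial time $1+O(\beta_r)$ approximation is new in this model even for one known rank. The gain is in accuracy and adaptivity. Our algorithm is randomized, is much slower than TORP-N, and tolerates a smaller constant than $1/128$.

| | Bound on $\lVert(I-Q)D_r\rVert_F$ | Ranks served |
|---|---|---|
| [XCS12], as stated in [CJN17] | $O(\sqrt n)\,\lVert N\rVert_F$ | one |
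| [CJN17] | $60\sqrt r\,\lVert N\rVert_F$ | one |
| [CJN17], if $\sigma_r\ge16\lVert N\rVert_F$ | $9\,\lVert N\rVert_F$ | one |
| This paper | $(1+O(\beta_r))\,\lVert N\rVert_F$ | all |
| This paper, if $\sigma_r\ge2\sigma_{r+1}$ | $O(\sqrt{\beta_r})\,\sigma_{r+1}$ | all |

*Table 1: Comparison in the error measure of [CJN17], omitting precision terms. "All" means all ranks with small $\beta_r$.*

**Paper Outline**: Sections 2 and 3 state the problem and the results. Sections 4 and 5 give the algorithm. Section 6 derives the upper bound from six lemmas. The appendices prove these lemmas and the lower bound.

### 1.1 Related Works

a) *Worst-case data.* The closest work is [CJN17], which followed Outlier Pursuit [XCS12]. Steinhardt, Charikar and Valiant [SCV18] obtain spectral error $O(\sigma_{r+1})$ with output rank $15r$, under a resilience condition on the whole clean matrix. Bhaskara and Kumar [BK18] obtain relative Frobenius error without incoherence, but enlarge both the rank and the set of discarded columns.

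b) *Distributional data.* Robust PCA under stability conditions is studied in [JLT20, DKPP23, JKL+24]. The deflation method of [JKL+24] gives nested subspaces and allows a constant outlier fraction at any rank. Its bound on the excess error is proportional to $\sigma_1^2+\dots+\sigma_r^2$, whereas ours is proportional to $\sigma_{r+1}^2$.

c) *Nestedness.* Lerman and Maunu [LM18] point out that robust subspaces of different dimensions need not be nested. The methods of [MCB24, SP25] enforce nestedness by optimizing over flags, and [HKJ24] studies breakdown points of a robust SVD. We know of no bound like ours for these methods.

Several of our tools are borrowed. Reducing leverage by reweighting appears in [DV04, CLM+15], and re-admitting discarded columns in [CJN17]. Convexity of the log-determinant in logarithmic weights is used in [HM13], and smoothing by high matrix powers in [JLT20, DKPP23]. Our rounding combines greedy scheduling [Gra69] with random signs as in [NRT99]. Identity (A1) below is the excess risk decomposition used in [RW20].

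### 1.2 Notations

We write $\|\cdot\|$ for the operator norm and $\oplus$ for a block diagonal sum. Scalar functions act on symmetric matrices through their eigenvalues. A *frame* is a matrix with orthonormal columns, and $\Phi_{\le a}$ denotes the first $a$ columns of $\Phi$. A *weighting* is a diagonal matrix with entries in $[0,1]$, and $I_T$ is the weighting that indicates the set $T$. For diagonal $S\succeq0$, put $|\Phi|_S=\|S^{1/2}\Phi\|_F$. Finally,
$$\operatorname{Vol}_r(X)=\prod_{i\le r}\sigma_i(X)^2 .$$
The letters $c,C$ denote positive absolute constants.

## 2 Problem Formulation

The input consists of $M$, an integer $1\le k\le n$, and a precision $\epsilon>0$. The matrix $M$ agrees with $D$ outside an unknown set $B$ of at most $k$ columns. The adversary knows $D$ and the algorithm, but not its coins.

Fix any SVD of $D$, and let $U_r,V_r$ hold its first $r$ left and right singular vectors. Define
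$$\beta_r=\max_{|T|\le k}\|I_TV_r\|_F^2 .$$
Always $\beta_r\ge kr/n$. If $D_r$ is $\mu$-incoherent, meaning that the rows of $V_r$ have norm at most $\mu\sqrt{r/n}$, then $\beta_r\le\alpha\mu^2r$. Some bound on $\beta_r$ is necessary: at $\beta_r=1$, a singular direction can be supported on $k$ columns and erased.

**Assumption 1 (Regular rank).** We consider ranks $r$ with $\sigma_r\ge\epsilon$ and $\beta_r\le2^{-16}$, and call them *regular*.

The algorithm is not told which ranks are regular. As in [CJN17], arithmetic and SVDs are exact.

## 3 Our Results

### 3.1 Upper Bound

**Theorem 1.** *Algorithm 2 runs in time polynomial in $n$, $d$ and $\log(2+\|M\|/\epsilon)$. Let $Q_r$ project onto the first $r$ vectors of the basis it returns, and let $q\ge2$.*

*(a) If $r$ is regular and $q\beta_r\le c$, then with probability at least $1-e^{-q}$,*
$$\mathcal E_r(Q_r)\le C\,q\,\beta_r\max(\sigma_{r+1},\epsilon)^2. \tag{1}$$

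*(b) Put $q_r=q+\log\log(1/\beta_r)$. With probability at least $1-e^{-q}$, inequality (1) holds with $q_r$ in place of $q$, simultaneously for all regular $r$ with $q_r\beta_r\le c$.*

*(c) If $r$ is regular and $\beta_r\le c$, the returned estimate always satisfies $|\hat\sigma_r-\sigma_r|\le C\beta_r\sigma_r$.*

**Remarks**: Suppose that $\mathcal E_r(Q)\le\theta\sigma_{r+1}^2$.

- The numbers $\sigma_i((I-Q)D)^2-\sigma_{r+i}^2$ are nonnegative by interlacing, and they sum to $\mathcal E_r(Q)$. The triangle inequality in $\ell_{s/2}$ therefore gives
$$\|(I-Q)D\|_{S_s}^2\le(1+\theta)\,\|D-D_r\|_{S_s}^2$$
for every Schatten norm with $2\le s\le\infty$.
- Since $D_rN^\top=0$, we have $\|(I-Q)D_r\|_F^2=\mathcal E_r(Q)+\|QN\|_F^2\le(1+\theta)\|N\|_F^2$.
- If $\sigma_r\ge2\sigma_{r+1}$, then (A2) below gives $\|(I-Q)D_r\|_F^2\le\frac43\theta\sigma_{r+1}^2$. This and the previous remark give our rows of Table 1.

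### 3.2 Lower Bound

**Theorem 2.** *Let $D$ be any matrix with $d\ge2r$, $\sigma_r\ge2\sigma_{r+1}>0$ and $\beta_r\le1$. There is a matrix $D'$, differing from $D$ in at most $k$ columns, with $\sigma_{r+1}(D')\le1.1\,\sigma_{r+1}$ and $\beta_r(D')\le1.1\,\beta_r$, such that every rank-$r$ projector has excess error at least $\beta_r\sigma_{r+1}^2/5000$ for $D$ or for $D'$.*

**Remark**: On input $M=D$, either matrix could be the clean one. Every algorithm therefore incurs this error, with probability at least $1/2$, for one of the two.

## 4 Outlier Robust SVD: A Single Rank

Algorithm 1 looks for a weighting that removes $O(k)$ total weight and makes all smoothed rank-$r$ leverage scores at most $2\gamma/k$. It is deterministic, and it reports whether it has succeeded.

> **Algorithm 1: TRIM$(M,r,\gamma)$**
>
> 1. Let $n$ be the number of columns of $M$. Put $\tau=\gamma/k$, $p=4n^3$, $\kappa=\tau/(2p)$ and $t=0\in\mathbb R^n$. Fail if $\operatorname{rank}M<r$.
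> 2. Put $W=\operatorname{diag}(e^{-t_i})$ and $X=MW^{1/2}$. Let $(\lambda_j,v_j)$ be the eigenpairs of $X^\top X$, in decreasing order.
> 3. Let $\pi_j$ be the probability that $j\in R$, where the $r$-subset $R\subseteq[n]$ has probability proportional to $\prod_{j\in R}\lambda_j^p$. Put $h_i=\sum_j\pi_jv_j(i)^2$.
> 4. If some $h_i>2\tau$, increase that $t_i$ by $\kappa$ and go to 2. Otherwise, if some $i$ has $t_i>0$ and $h_i<\tau/2$, decrease that $t_i$ by $\kappa$ and go to 2. Fail once the number of updates exceeds $16p\tau^{-2}(1+r\log(2+\|M\|/\epsilon))$.
> 5. Return $W$ if $\operatorname{tr}(I-W)\le2^{14}k$. Otherwise fail.

*Rounding*: The $\pi_j$ sum to $r$ and describe a fractional subspace, which we round as follows. Start with the groups $\mathcal G_a=\{a\}$ for $a\le r$. For $j=r+1,\dots,\operatorname{rank}X$ in order, add $j$ to a group of least current load $\pi(\mathcal G_a)=\sum_{i\in\mathcal G_a}\pi_i$. With independent uniform signs $s_j$, put
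$$\psi_a=\sum_{j\in\mathcal G_a}s_j\sqrt{\pi_j/\pi(\mathcal G_a)}\;v_j,\qquad \Psi=[\psi_1,\dots,\psi_r]. \tag{2}$$
The groups are disjoint, so $\Psi$ is a frame.

*Time Complexity*: Each update takes one SVD and the computation of the $\pi_j$. These are ratios of elementary symmetric polynomials, which dynamic programming evaluates in polynomial time.

## 5 Outlier Robust SVD: All Ranks

Algorithm 2 raises the threshold geometrically. Whenever a larger rank becomes feasible, it extends its list of right vectors. A separate matrix $X_0$ converts these into left vectors. To obtain $X_0$, we pad $M$ with an artificial incoherent block of singular value $\sqrt\lambda$, which makes TRIM control all directions above that level.

Let $\Omega$ consist of $2^{16}k$ copies of $I_{2n}/\sqrt{2^{16}k}$, placed side by side.

> **Algorithm 2: ROBUST-SVD$(M,k,\epsilon)$**
>
> 1. Run TRIM$(M\oplus\sqrt\lambda\,\Omega,\;2n,\;2^{-10})$ for each $\lambda\in\{\epsilon^2,2\epsilon^2,4\epsilon^2,\dots\}$ with $\lambda\le2\|M\|^2$. Let $W_0$ be the weighting of the first $n$ columns in the successful run with least $\lambda$, or $I$ if there is none. Put $X_0=MW_0^{1/2}$, $j=0$ and $r_0=0$.
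> 2. For each $\gamma\in\{2^{-10}100^{-i}:i\ge0\}$ with $\gamma\ge1/n$, in increasing order, run TRIM$(M,r,\gamma)$ for all $r\le\min(d,n)$. If some $r>r_j$ succeeds:
>    - Increase $j$ by one. Let $r_j$ be the largest successful rank and $W_j$ its weighting. Put $\gamma_j=\gamma$ and $X_j=MW_j^{1/2}$. Draw $\Psi^j$ by (2).
>    - For $a=r_{j-1}+1,\dots,r_j$, choose a unit vector $\phi_a\in\operatorname{span}\Psi^j_{\le a}$ orthogonal to $\phi_1,\dots,\phi_{a-1}$. Put $\hat\sigma_a=\sigma_a(X_j)$.
> 3. Apply Gram–Schmidt to $X_0\phi_1,X_0\phi_2,\dots$, skipping dependent vectors. Complete the result to a basis of $\mathbb R^d$, and return it with the $\hat\sigma_a$.

The vector $\phi_a$ exists by counting dimensions. We write $\Phi=[\phi_1,\phi_2,\dots]$.

*Time Complexity*: There are polynomially many calls to TRIM. Each has polynomial size and $1/\tau=O(nk)$, so the total time is as stated in Theorem 1.

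*Parameters*: Only $k$ and $\epsilon$ are needed. We have not optimized the constants or the degree of the polynomial.

## 6 Proof Overview

For a matrix $X$ of rank at least $r$ and a frame $\Phi$ of width $r$, define the **volume defect** $\delta_X(\Phi)\in[0,1]$ by
$$\delta_X(\Phi)^2=1-\frac{\det(\Phi^\top X^\top X\Phi)}{\operatorname{Vol}_r(X)} .$$
It vanishes on a top-$r$ right singular subspace. The proof has three steps, and the lemmas are proved in Appendix B.

**Step 1:** TRIM succeeds at the correct threshold. Its rounded frame has small defect and little mass on any fixed small set of columns.

**Lemma 1.** *Let $X$ and $h$ be as in lines 2–3 of Algorithm 1, and let $\Psi$ be given by (2).*

*(i) For every choice of signs, there are a frame $U$ and numbers $\nu_a>0$ such that $U^\top X=\operatorname{diag}(\sqrt{\nu_a})\Psi^\top$ and, for all $b\le r$,*
$$\prod_{a\le b}\nu_a\ge e^{-1/n}\operatorname{Vol}_b(X),\qquad \delta_X(\Psi_{\le b})^2\le1/n .$$

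*(ii) For every fixed diagonal $S\succeq0$ and $q\ge2$,*
$$\tfrac12\sum_iS_{ii}h_i\le\mathbb E|\Psi|_S^2\le2\sum_iS_{ii}h_i,\qquad \big\||\Psi|_S\big\|_{L^q}\le\sqrt{q-1}\,\big\||\Psi|_S\big\|_{L^2}.$$

**Lemma 2.** *If $\sigma_r\ge\epsilon$ and $32\beta_r\le\gamma\le2^{-10}$, then TRIM$(M,r,\gamma)$ succeeds.*

**Step 2:** Small defect survives a change of weights and an extension of the frame.

**Lemma 3.** *Let $X,Y$ have rank at least $r$, with $XW^{1/2}=YW'^{1/2}$ for weightings $W,W'$. Put $S=2I-W-W'$. For frames $\Phi,\Psi$ of width $r$, let*
$$\eta=\delta_X(\Phi)+\delta_Y(\Psi)+|\Phi|_S+|\Psi|_S .$$
*Then $\delta_Y(\Phi)\le3\eta$. Moreover, $\operatorname{Vol}_r(X)/\operatorname{Vol}_r(Y)$ and its reciprocal are both at least $1-2\eta^2$.*

**Lemma 4.** *Let $\Phi,\Psi$ be frames of widths $a<b\le\operatorname{rank}X$. Let the frame $\Phi'$ consist of $\Phi$ followed by $b-a$ vectors from $\operatorname{span}\Psi$. Then $\delta_X(\Phi')\le3(\delta_X(\Phi)+\delta_X(\Psi))$.*

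**Step 3:** Multiplication by $X_0$ turns small defect into small excess error. For a regular rank $r$, put
$$\lambda_*=\max(\sigma_{r+1},\epsilon)^2,\qquad \bar A=\max(DD^\top,\lambda_*),$$
where the second maximum acts on eigenvalues.

**Lemma 5.** *For every regular $r$, we have $\|\bar A^{-1/2}X_0I_B\|\le2$.*

**Lemma 6.** *Let $r$ be regular, let $\Phi$ be a frame of width $r$, and let $Y\in\mathbb R^{d\times r}$. Suppose that*
$$\eta:=\delta_D(\Phi)+\|\bar A^{-1/2}(Y-D\Phi)\|_F\le1/4 .$$
*Then $Y$ has rank $r$, and the projector $Q$ onto its range satisfies $\mathcal E_r(Q)\le16\eta^2\lambda_*$.*

**Proof of Theorem 1.** All the $W_j$, $r_j$ and $\gamma_j$ are deterministic. Also $\gamma_{j-1}\le\gamma_j/100$ and $\gamma_j\ge1/n$.

*Mass on small sets.* Fix a diagonal $S\succeq0$ with $\operatorname{tr}S\le2^{16}k$, and put $m_j(S)=\sum_{i\le j}|\Psi^i|_S$. The $i$-th block of $\Phi$ is a frame inside $\operatorname{span}\Psi^i$, so $|\Phi_{\le a}|_S\le m_j(S)$ for $a\le r_j$. The scores of $X_i$ are at most $2\gamma_i/k$, so Lemma 1(ii) gives
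$$\mathbb E|\Psi^i|_S^2\le2^{18}\gamma_i,\qquad \|m_j(S)\|_{L^q}\le2^{10}\sqrt{q\gamma_j}. \tag{3}$$

*Defect of the nested frame.* Let $\Delta_j=\max_{r_{j-1}<a\le r_j}\delta_{X_j}(\Phi_{\le a})$. Lemma 1(i) gives $\Delta_1\le n^{-1/2}$.

For $j\ge2$ we have $X_{j-1}W_j^{1/2}=X_jW_{j-1}^{1/2}$. Apply Lemma 3 to $\Phi_{\le r_{j-1}}$ and $\Psi^j_{\le r_{j-1}}$, with $S_j=2I-W_j-W_{j-1}$:
$$\delta_{X_j}(\Phi_{\le r_{j-1}})\le3\big(\Delta_{j-1}+n^{-1/2}+m_j(S_j)\big).$$
Lemma 4 then gives
$$\Delta_j\le9\Delta_{j-1}+12n^{-1/2}+9m_j(S_j).$$
Since $9\sqrt{\gamma_{j-1}}\le0.9\sqrt{\gamma_j}$, induction and (3) show that $\|\Delta_j\|_{L^q}\le C\sqrt{q\gamma_j}$.

*Passing to $D$.* Let $r$ be regular. The smallest grid value $\gamma_*\ge32\beta_r$ lies in $[1/n,\,3200\beta_r]$, and TRIM$(M,r,\gamma_*)$ succeeds by Lemma 2. Hence $r_{j-1}<r\le r_j$ for some $j$ with $\gamma_j\le\gamma_*$.

We have $X_jI_{B^c}=D(W_jI_{B^c})^{1/2}$. Put $S_j'=2I-I_{B^c}-W_jI_{B^c}$. The entries of $I-W_j$ lie in $[0,1]$ and sum to at most $2^{14}k$, so $|V_r|_{S_j'}^2\le(2+2^{14})\beta_r$. Lemma 3, applied to $\Phi_{\le r}$ and $V_r$, yields
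$$\delta_D(\Phi_{\le r})\le3\big(\Delta_j+m_j(S_j')\big)+C\sqrt{\beta_r}.$$

*Passing to left vectors.* Put $S_0=I-W_0I_{B^c}$, and write
$$X_0-D=X_0I_B-D\big(I-(W_0I_{B^c})^{1/2}\big).$$
Lemma 5, together with $\|\bar A^{-1/2}D\|\le1$ and $(1-\sqrt w)^2\le1-w$, gives
$$\|\bar A^{-1/2}(X_0-D)\Phi_{\le r}\|_F\le3m_j(S_0).$$
So in Lemma 6, with $Y=X_0\Phi_{\le r}$, we have $\eta\le R_j+C\sqrt{\beta_r}$, where
$$R_j=3\big(\Delta_j+m_j(S_j')+m_j(S_0)\big),\qquad\|R_j\|_{L^q}\le C\sqrt{q\gamma_j}.$$
Markov's inequality gives $R_j\le eC\sqrt{q\gamma_j}$ with probability at least $1-e^{-q}$. On this event $\eta=O(\sqrt{q\beta_r})$, which is at most $1/4$ when $c$ is small. Lemma 6 proves (a).

For (b), note that $R_j$ depends on $r$ only through $j$. When $\gamma_j=2^{-10}100^{-i}$, use the exponent $q+2\log(i+2)$. The failure probabilities then sum to less than $e^{-q}$. The quantity $100^{-i}(q+2\log(i+2))$ decreases with $i$, so it is bounded by its value at the index of $\gamma_*$. That value is $O(q_r\beta_r)$, and (b) follows as before.

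For (c), use (3) to fix signs with $|\Psi^j|_{S_j'}^2\le2^{18}\gamma_j$. Lemma 3, applied to $\Psi^j_{\le b}$ and $V_b$, gives $\operatorname{Vol}_b(X_j)/\operatorname{Vol}_b(D)=1\pm O(\beta_r)$ for all $b\le r$. This conclusion does not involve the signs. Divide the case $b=r$ by the case $b=r-1$, with $\operatorname{Vol}_0=1$. ∎

## 7 Conclusions and Future Works

One basis computed from the corrupted matrix can replace the clean SVD at every rank of small leverage. The price is of order $\beta_r\sigma_{r+1}^2$, which is also the price of handling that rank alone.

The main open problem is to attain this in the nearly linear time of [CJN17]. We also do not know whether a deterministic polynomial time algorithm can match Theorem 1(a), or whether the iterated logarithm in Theorem 1(b) is needed.

## A Supplementary Results and Preliminaries

Let $H$ be symmetric, let $J$ be a rank-$r$ projector, and let $\theta\in[\lambda_{r+1}(H),\lambda_r(H)]$. Expanding the right side shows that
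$$\operatorname{loss}_H(J):=\sum_{i\le r}\lambda_i(H)-\operatorname{tr}(HJ)=\operatorname{tr}\big((H-\theta)_+(I-J)\big)+\operatorname{tr}\big((\theta-H)_+J\big). \tag{A1}$$
In particular $\mathcal E_r(Q)=\operatorname{loss}_{DD^\top}(Q)$. Taking $\theta=\sigma_{r+1}^2$ gives
$$\mathcal E_r(Q)\ge(1-\sigma_{r+1}^2/\sigma_r^2)\,\|(I-Q)D_r\|_F^2. \tag{A2}$$

For $0\preceq G\preceq I$, we have
$$1-\operatorname{tr}G\le\det(I-G)\le e^{-\operatorname{tr}G}. \tag{A3}$$

If $Y\in\mathbb R^{r\times n}$ has rank $r$ and columns $y_i$, then for all $z\in\mathbb R^n$,
$$\log\det\big(Y\operatorname{diag}(e^{z_i})Y^\top\big)\ge\log\det(YY^\top)+\sum_iz_i\,y_i^\top(YY^\top)^{-1}y_i. \tag{A4}$$
Indeed, Cauchy–Binet writes the left side as a log-sum-exp of linear functions of $z$. It is therefore convex, and the right side is its tangent at $0$.

We also use the Khintchine–Kahane inequality [PG99]. If $Z$ is the norm of a sum of fixed vectors with independent uniform signs, then $\|Z\|_{L^q}\le\sqrt{q-1}\,\|Z\|_{L^2}$ for $q\ge2$.

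*Exterior powers.* Let $\wedge^rX$ be the matrix of $r\times r$ minors of $X$. It is multiplicative in $X$, and $\mathbf X=\wedge^rX/\sqrt{\operatorname{Vol}_r(X)}$ has norm one. A frame $\Phi$ of width $r$ gives a unit vector $\xi=\wedge^r\Phi$, and
$$\delta_X(\Phi)=\|N_X\xi\|,\qquad N_X=(I-\mathbf X^\top\mathbf X)^{1/2}.$$

For $\lambda>0$, define $f_\lambda(x)=x/\lambda-1$ on $[0,\lambda]$ and $f_\lambda(x)=1-\lambda/x$ on $[\lambda,\infty)$. This function is increasing. Write $f_\lambda^+$ and $f_\lambda^-$ for its positive and negative parts.

**Lemma 7.** *Let $K=X^\top X$, and let $\lambda\in[\lambda_{r+1}(K),\lambda_r(K)]$ be positive. For a frame $\Phi$ of width $r$, put $J=\Phi\Phi^\top$ and*
$$\Gamma=\operatorname{loss}_{f_\lambda(K)}(J)=\operatorname{tr}\big(f_\lambda^+(K)(I-J)\big)+\operatorname{tr}\big(f_\lambda^-(K)J\big).$$
*Then $\delta_X(\Phi)^2\le\Gamma$. If $\delta_X(\Phi)^2\le1/2$, then also $\Gamma\le3\delta_X(\Phi)^2$.*

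*Proof.* Scale so that $\lambda=1$. Then $K=K_1K_2$, where $K_1=(I-f_1^+(K))^{-1}$ and $K_2=I-f_1^-(K)$. Also $\det K_1=\operatorname{Vol}_r(X)$.

The matrices $P_1=\wedge^rK_1/\det K_1$ and $P_2=\wedge^rK_2$ are commuting positive semidefinite contractions with product $\mathbf X^\top\mathbf X$. With $x_i=1-\xi^\top P_i\xi$, it follows that
$$\max(x_1,x_2)\le\delta_X(\Phi)^2\le x_1+x_2 .$$
Let $\Phi_\perp$ complete $\Phi$ to an orthonormal basis. Using Jacobi's complementary minor identity for $x_1$, we have
$$1-x_1=\det\big(I-\Phi_\perp^\top f_1^+(K)\Phi_\perp\big),\qquad 1-x_2=\det\big(I-\Phi^\top f_1^-(K)\Phi\big).$$
By (A3), $x_1+x_2\le\Gamma\le-\log(1-x_1)-\log(1-x_2)$. Finally, $-\log(1-x)\le1.5x$ on $[0,1/2]$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Fix $a<j$, and let $\mathsf e_s$ be the elementary symmetric polynomials in the $\lambda_i^p$ with $i\ne a,j$. The probabilities that $R$ contains both indices, only $a$, only $j$, or neither are proportional to
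$$\lambda_a^p\lambda_j^p\,\mathsf e_{r-2},\qquad\lambda_a^p\,\mathsf e_{r-1},\qquad\lambda_j^p\,\mathsf e_{r-1},\qquad\mathsf e_r .$$
Thus $\pi_a\ge\pi_j$. Newton's inequality $\mathsf e_{r-2}\mathsf e_r\le\mathsf e_{r-1}^2$ shows that the two inclusions are negatively correlated. Hence, for $a\le r$,
$$\pi_j(1-\pi_a)\le\Pr[j\in R,\ a\notin R]\le(\lambda_j/\lambda_a)^p. \tag{B1}$$

*Loads.* When $j>r$ joins $\mathcal G_a$, the total load so far is at most $r-\pi_j$. That group therefore has load at most $1-\pi_j/r$ beforehand. So all final loads are at most 2, and
$$\pi_j\le r(1-\pi_a). \tag{B2}$$
Suppose some final load is below $1/2$. Then another exceeds 1, and that group has at least two members. Its load was below $1/2$ when its last member joined. This member weighs no more than its first, so its final load is below 1, a contradiction. All loads therefore lie in $[1/2,2]$.

Now $\mathbb E\,\Psi\Psi^\top=\sum_a\sum_{j\in\mathcal G_a}\pi_jv_jv_j^\top/\pi(\mathcal G_a)$, and $S^{1/2}\Psi$ is linear in the signs. The load bounds and Khintchine–Kahane give (ii).

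For (i), let $K^\dagger$ be the pseudoinverse of $X^\top X$. Put $\nu_a=1/(\psi_a^\top K^\dagger\psi_a)$ and $u_a=\sqrt{\nu_a}\,XK^\dagger\psi_a$. The $u_a$ are orthonormal because the groups are disjoint, and $X^\top u_a=\sqrt{\nu_a}\,\psi_a$.

Take $j\in\mathcal G_a\setminus\{a\}$ and put $x=\lambda_j/\lambda_a\in(0,1]$. By (B1) and (B2), $\pi_j^2\le rx^p$. Therefore
$$\pi_j(1/x-1)\le\sqrt r\,x^{p/2-1}(1-x)\le2\sqrt r/p .$$
Summing over all groups gives
$$\sum_{a\le r}\Big(\frac{\lambda_a}{\nu_a}-1\Big)=\sum_a\sum_{j\in\mathcal G_a}\frac{\pi_j}{\pi(\mathcal G_a)}\Big(\frac{\lambda_a}{\lambda_j}-1\Big)\le\frac{4n\sqrt r}{p}\le\frac1n .$$
All terms are nonnegative, so $\prod_{a\le b}\lambda_a/\nu_a\le e^{1/n}$. Finally, $U_{\le b}^\top X\Psi_{\le b}=\operatorname{diag}(\sqrt{\nu_a})_{a\le b}$, so $\det(\Psi_{\le b}^\top X^\top X\Psi_{\le b})\ge\prod_{a\le b}\nu_a$. This bounds the defect. ∎

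### B.2 Proof of Lemma 2

Write $\beta=\beta_r$. Let $G$ be the set of columns that are neither in $B$ nor among the $k$ of largest leverage. Then $|G^c|\le2k$ and $\|I_{G^c}V_r\|_F^2\le2\beta$. The rows of $V_r$ indexed by $G$ have squared norm at most $\beta/k$. Put $T=\sum_{i\in G}t_i$.

*A lower bound on the volume.* We have $U_r^\top XI_G=\operatorname{diag}(\sigma_1,\dots,\sigma_r)V_r^\top I_GW^{1/2}$. The determinant and least eigenvalue of $V_r^\top I_GV_r$ are both at least $1-2\beta$. In particular $\operatorname{rank}M\ge r$. Applying (A4) to $V_r^\top I_G$ with $z=-t$ gives
$$\log\frac{\operatorname{Vol}_r(X)}{\operatorname{Vol}_r(D)}\ge-4\beta-\frac{2\beta}kT\ge-\frac\gamma8-\frac{\tau T}{16}. \tag{B3}$$

*The loop ends in time.* Let $\mathbf A=\wedge^r(XX^\top)$ and
$$F(t)=\frac1p\log\operatorname{tr}\mathbf A^p=\frac1p\log\sum_{|R|=r}\prod_{j\in R}\lambda_j^p .$$
We have $\lambda_j\,\partial F/\partial\lambda_j=\pi_j$. Also $v_j^\top\,\partial_i(X^\top X)\,v_j=-\lambda_jv_j(i)^2$, where $\partial_i=\partial/\partial t_i$. Differentiating this symmetric function of the eigenvalues gives $\partial_iF=-h_i$.

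By Cauchy–Binet, $\mathbf A=\mathbf A_0+\mathbf E$, where $\mathbf A_0\succeq0$ does not depend on $t_i$ and $\mathbf E\succeq0$ is proportional to $e^{-t_i}$. Hölder's inequality for Schatten norms gives
$$\partial_i^2\operatorname{tr}\mathbf A^p=p\operatorname{tr}(\mathbf A^{p-1}\mathbf E)+p\sum_{s=0}^{p-2}\operatorname{tr}(\mathbf A^s\mathbf E\mathbf A^{p-2-s}\mathbf E)\le p^2\operatorname{tr}\mathbf A^p .$$
Hence $\partial_i^2F\le p$. Each update therefore lowers the potential $F(t)+\tau\sum_it_i$ by at least $\kappa\tau/2-p\kappa^2/2=\tau^2/(8p)$.

The $t_i$ remain nonnegative multiples of $\kappa$. The potential starts below $2r\log\|M\|+1$. Since $F\ge\log\operatorname{Vol}_r(X)$, it stays above $2r\log\epsilon-1$ by (B3). So the limit on updates is not exceeded.

*Little weight is removed.* At the end, $h_i\le2\tau$ for all $i$, and $h_i\ge\tau/2$ whenever $t_i>0$. Draw $\Psi$ by (2), and put
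$$m=\|I_{G^c}\Psi\|_F^2,\qquad Z=\sum_{i\in G}t_i(\Psi\Psi^\top)_{ii}.$$
Lemma 1(ii) gives $\mathbb Em\le8\gamma$, $\mathbb EZ\ge\tau T/4$ and $\mathbb EZ^2\le9(\mathbb EZ)^2$. By Paley–Zygmund, $Z\ge\tau T/8$ with probability at least $1/36$. By Markov, $m>320\gamma$ with probability at most $1/40$. We can thus fix signs with $Z\ge\tau T/8$ and $m\le320\gamma<1/2$.

Take $U$ from Lemma 1(i), and let $Y=U^\top XI_G=\operatorname{diag}(\sqrt{\nu_a})\Psi^\top I_G$. For $i\in G$, the leverage $y_i^\top(YY^\top)^{-1}y_i$ is at least $(\Psi\Psi^\top)_{ii}$. Also $YW^{-1/2}=U^\top DI_G$. Apply (A4) with $z=t$, followed by (A3):
$$\log\operatorname{Vol}_r(D)\ge\log\det(YY^\top)+Z\ge\log\operatorname{Vol}_r(X)-\frac1n-2m+\frac{\tau T}8 .$$
Combine this with (B3) and $1/n\le\beta\le\gamma/32$ to get $\tau T/16\le641\gamma$. Hence $\operatorname{tr}(I-W)\le T+2k\le2^{14}k$. ∎

### B.3 Proof of Lemma 3

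Let $\xi=\wedge^r\Phi$ and $m=|\Phi|_S$. Put $\mathbf W=\wedge^rW^{1/2}$ and $\mathbf W'=\wedge^rW'^{1/2}$, which are weightings. By (A3),
$$\|\xi-\mathbf W\xi\|^2\le1-\|\mathbf W\xi\|^2=1-\det(\Phi^\top W\Phi)\le m^2,$$
and the same holds for $\mathbf W'$. Therefore
$$\|\mathbf X\mathbf W\xi\|^2=\|\mathbf W\xi\|^2-\|N_X\mathbf W\xi\|^2\ge1-m^2-(\delta_X(\Phi)+m)^2\ge1-2\eta^2 .$$
The hypothesis gives
$$\operatorname{Vol}_r(X)\,\|\mathbf X\mathbf W\xi\|^2=\operatorname{Vol}_r(Y)\,\|\mathbf Y\mathbf W'\xi\|^2\le\operatorname{Vol}_r(Y). \tag{B4}$$
This proves one volume bound. The other follows by symmetry, using $\Psi$.

For the defect we may assume $\eta\le1/3$. The equality in (B4) now gives $\|\mathbf Y\mathbf W'\xi\|^2\ge(1-2\eta^2)^2\ge1-4\eta^2$. So $\|N_Y\mathbf W'\xi\|\le2\eta$, and $\delta_Y(\Phi)\le2\eta+m\le3\eta$. ∎

### B.4 Proof of Lemma 4

We may assume that both squared defects are at most $1/2$. Let $K=X^\top X$ have eigenvalues $\lambda_i$, and put $H=f_{\lambda_b}(K)$.

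Let $J$ project onto the orthogonal complement of the appended vectors within $\operatorname{span}\Psi$. It has rank $a$, and $\Phi'\Phi'^\top=\Psi\Psi^\top+\Phi\Phi^\top-J$. Since $\operatorname{tr}(HJ)\le\sum_{i\le a}\lambda_i(H)$,
$$\operatorname{loss}_H(\Phi'\Phi'^\top)\le\operatorname{loss}_H(\Psi\Psi^\top)+\operatorname{loss}_H(\Phi\Phi^\top).$$

The function $s\mapsto f_\lambda(\lambda e^s)$ has derivative $e^{-|s|}$. Its integral over any interval of length $\ell$ is at most $2(1-e^{-\ell})$. Consequently, for all $x\ge0$,
$$|f_{\lambda_b}(x)-f_{\lambda_b}(\lambda_a)|\le2|f_{\lambda_a}(x)|,$$
and the two expressions inside the absolute values have the same sign. By (A1) with $\theta=f_{\lambda_b}(\lambda_a)$,
$$\operatorname{loss}_H(\Phi\Phi^\top)\le2\operatorname{loss}_{f_{\lambda_a}(K)}(\Phi\Phi^\top).$$
Lemma 7 now gives $\delta_X(\Phi')^2\le3\delta_X(\Psi)^2+6\delta_X(\Phi)^2$. ∎

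### B.5 Proof of Lemma 5

The claim is immediate if $\lambda_*>\|M\|^2$. Otherwise, line 1 of Algorithm 2 tries some $\lambda\in[\lambda_*,2\lambda_*]$.

The clean padded matrix $D\oplus\sqrt\lambda\,\Omega$ has $2n$-th singular value $\sqrt\lambda\ge\epsilon$. Its top $2n$ right singular vectors can be chosen from the columns of $V_r$ and the rows of $\Omega$. Its $k$ largest leverage scores then sum to at most $\beta_r+2^{-16}\le2^{-15}$. By Lemma 2 this run succeeds, so the selected level $\lambda_0$ is at most $2\lambda_*$.

In the selected run, the weighted matrix is the direct sum of $X_0$ and a block of norm at most $\sqrt{\lambda_0}$. Its rank is at most $3n$. Therefore $2n=\sum_j\pi_j\le n+2n\pi_n$, and $\pi_j\ge1/2$ for all $j\le n$.

All eigenvalues above $\lambda_0$ come from $X_0$, and there are at most $n$ of them. The corresponding spectral projector $J$ of $X_0^\top X_0$ thus has $J_{ii}\le2h_i\le2^{-8}/k$. Hence $\|I_BJ\|\le1/16$, and for every $x$,
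$$\|I_BX_0^\top x\|\le\tfrac1{16}\|X_0^\top x\|+\sqrt{\lambda_0}\,\|x\|\le\tfrac1{16}\big(\|D^\top x\|+\|I_BX_0^\top x\|\big)+\sqrt{2\lambda_*}\,\|x\| .$$
Both $\|D^\top x\|$ and $\sqrt{\lambda_*}\|x\|$ are at most $\|\bar A^{1/2}x\|$. Rearranging gives $\|I_BX_0^\top x\|\le2\|\bar A^{1/2}x\|$. ∎

### B.6 Proof of Lemma 6

Scale so that $\lambda_*=1$, which lies in $[\sigma_{r+1}^2,\sigma_r^2]$. Put $A=DD^\top$, $K=D^\top D$, $f^\pm=f_1^\pm$ and $T=\bar A^{-1/2}D$. The SVD of $D$ shows that
$$T^\top T=I-f^-(K),\qquad f^-(A)^{1/2}T=Tf^-(K)^{1/2},\qquad f^+(A)=Tf^+(K)T^\top=I-\bar A^{-1}.$$
Write $\delta=\delta_D(\Phi)$ and $\Theta=\bar A^{-1/2}Y=T\Phi+\Xi$, so that $\eta=\delta+\|\Xi\|_F$. Lemma 7 gives
$$\|f^-(K)^{1/2}\Phi\|_F\le\sqrt3\,\delta,\qquad\|(I-\Phi\Phi^\top)f^+(K)^{1/2}\|_F\le\sqrt3\,\delta .$$
Thus $\sigma_r(Y)\ge\sigma_r(\Theta)\ge\sqrt{13/16}-1/4>1/2$. We bound the two terms of (A1) with $H=A$ and $\theta=1$.

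First, $f^-(A)^{1/2}Y=f^-(A)^{1/2}\Theta$, so
$$\operatorname{tr}\big((1-A)_+Q\big)\le4\|f^-(A)^{1/2}\Theta\|_F^2\le4(\sqrt3\,\delta+\|\Xi\|_F)^2\le12\eta^2 .$$

Second, let the frame $Z$ span the orthogonal complement of the range of $\Theta$, and put $G=Z^\top f^+(A)Z$. Since $Z^\top T\Phi=-Z^\top\Xi$,
$$\sqrt{\operatorname{tr}G}=\|Z^\top Tf^+(K)^{1/2}\|_F\le\|\Xi\|_F+\sqrt3\,\delta\le\sqrt3\,\eta .$$
The range of $I-Q$ is spanned by $\bar A^{-1/2}Z$, whose Gram matrix is $I-G$. Hence
$$\operatorname{tr}\big((A-1)_+(I-Q)\big)=\operatorname{tr}\big(G(I-G)^{-1}\big)\le\frac{3\eta^2}{1-3\eta^2}\le4\eta^2 .$$
Adding the two terms proves the lemma. ∎

## C Lower Bound: Proof of Theorem 2

Scale so that $\sigma_{r+1}=1$, and write $D_r=U\Sigma V^\top$. Let $T$ attain the maximum defining $\beta_r$. Let the frame $\Theta$ span the range of $I_TV$. Since $d\ge2r$, there is a frame $\Theta'$ in $\mathbb R^d$ of the same width that is orthogonal to $U$. Put
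$$E=\tfrac1{10}\Theta'\Theta^\top,\qquad D'=D+E,\qquad s=\|EV\|_F=\tfrac1{10}\sqrt{\beta_r}.$$
Only the columns in $T$ change. We have $\sigma_{r+1}(D')\le1.1$, and $\sigma_r(D')\ge2$ because $U^\top D'=U^\top D$.

*The leverage scores barely change.* Let $V'$ hold the top $r$ right singular vectors of $D'$. Let $V'_\perp$ hold the remaining eigenvectors of $D'^\top D'$, with diagonal eigenvalue matrix $\Lambda'\preceq1.21\,I$. Since $D'^\top D'V=V\Sigma^2+D'^\top EV$, the matrix $Z=V_\perp'^\top V$ satisfies
$$\Lambda'Z-Z\Sigma^2=V_\perp'^\top D'^\top EV .$$
Solving entrywise gives $\|Z\|_F\le1.1s/(4-1.21)\le0.4s$. As $\|(I-VV^\top)V'\|_F=\|Z\|_F$, we obtain $\beta_r(D')\le(\sqrt{\beta_r}+0.4s)^2\le1.1\,\beta_r$.

*No projector serves both matrices.* Suppose that $Q$ has excess error below $s^2/50=\beta_r/5000$ for both $D$ and $D'$. By (A2), both $\|(I-Q)DV\|_F$ and $\|(I-Q)D'V'\|_F$ are below $s/5$. Therefore
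$$\|(I-Q)EV\|_F\le\|(I-Q)D'V'\|_F+1.1\|Z\|_F+\|(I-Q)DV\|_F\le0.84\,s .$$
On the other hand, $\|Q(I-UU^\top)\|_F=\|(I-Q)U\|_F\le s/10\le0.01$. The columns of $EV$ are orthogonal to $U$, so $\|(I-Q)EV\|_F\ge0.99\,s$. This is a contradiction. ∎
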